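# CLIMB: Computational Concentration of Measure from Reversible Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

When data come from a concentrated distribution, every set of noticeable probability lies close to almost every input, so small evasion and poisoning perturbations exist. Whether they can be *found* efficiently is the problem of computational concentration of measure. Known positive answers cover product distributions and spaces that reduce to them. We remove the product assumption. Following the randomized smoothing approach to certified training, we smooth the target set with noise and argue through likelihood ratios, but we use these tools to build an attack. We first prove that, for *any* reversible noise process and all but a small fraction of inputs, if $T$ noise steps reach the target with noticeable probability, then a polynomial-time algorithm, CLIMB, reaches it at distance about $\sqrt T$. We then show that CLIMB attains, up to constant factors, the concentration radius implied by a spectral gap or by a modified log-Sobolev inequality. Finally, we prove an algorithmic Otto–Villani theorem: CLIMB transports a log-Sobolev distribution to any target of bounded density, at squared cost proportional to the relative entropy plus a lower-order term. The results cover Ising models, matroid bases, log-Sobolev measures on $\mathbb R^d$ without any convexity, and positively curved manifolds.

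## 1. Introduction

Concentration of measure gives one of the most general explanations of adversarial vulnerability. If a classifier errs on a set of probability $p$ in a concentrated space, then nearly every input is close to an error. Applied to the space of training sets, the same argument yields poisoning attacks on every learner [12, 20]. These are existence statements, and they leave room for a defense based on computational hardness.

Mahloujifar and Mahmoody [21] asked whether such a defense is possible, and ruled it out for product distributions under Hamming distance. Etesami, Mahloujifar and Mahmoody [11] obtained the optimal radius in that setting and left further metric probability spaces to future work. Beigi, Etesami, Mahmoody and Najafi [4] settled the Gaussian case in Euclidean distance. They also asked when one high-dimensional distribution can be transported to another cheaply in polynomial time, and gave an algorithm for product sources.

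These algorithms process independent coordinates one at a time. For dependent data, concentration is usually proved in a different way, through a spectral gap or a log-Sobolev inequality. Those proofs analyze the distance to the target set, which is the very quantity an attacker cannot compute. We therefore ask: *does a spectral gap or a log-Sobolev inequality already imply that nearby points can be found efficiently?*

The answer is yes, whenever one step of the underlying Markov chain can be sampled. Our starting point is the RAB framework of Weber, Xu, Karlaš, Zhang and Li [26]. It treats training and prediction together as a black box, smooths that box with a general noise distribution, and controls an attack through a likelihood ratio against the noise. We let the attacker ascend the smoothed score. We then show that the attacker's *trajectory* has a controlled likelihood ratio against a short trajectory of pure noise. Short noise trajectories rarely travel far, so the attacker rarely does.

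Our **first contribution** is a general theorem that needs no mixing or concentration assumption. It makes the Carne–Varopoulos bound [6, 25] algorithmic for random starting points. Our **second contribution** is to derive efficient versions of the concentration theorems of Alon–Milman and Gromov–Milman [1, 15], of the Herbst bound [3, 5], and of the Otto–Villani transport inequality [23]. Our **third contribution** is to instantiate these results for dependent data and for training sets.

**Summary of Technical Contributions.** For noise steps of length at most one, and with $L=\ln(8/(p\delta))$, CLIMB has the following guarantees.

- With spectral gap $\gamma$, it reaches any set of measure $p$ with probability $1-\delta$, at distance $O(L/\sqrt\gamma)$.
- With modified log-Sobolev constant $\alpha$, the distance is $O(\sqrt{L/\alpha}+L)$.
- In the latter case it also transports $\mu$ to a target $\nu$, with root mean square distance $O(\sqrt{\mathrm{KL}(\nu\|\mu)/\alpha})$ plus a polylogarithmic term.

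The leading terms cannot be improved even by an unbounded attacker.

**Outline.** Section 2 gives background, and Section 3 defines the model and the algorithm. Section 4 states the general theorem, Section 5 derives concentration and transport, and Section 6 treats specific distributions. Sections 7–9 discuss related work and limitations and conclude. Complete proofs are in the Appendix.

## 2. Background

### 2.1 Computational concentration

For a product distribution on $n$ coordinates, the algorithm of [11] reaches a set of measure $p$ by changing $O(\sqrt{nL})$ coordinates. For the standard Gaussian, the algorithm of [4] has expected squared distance $O(\ln(1/p))$, and reductions extend it to the solid cube and the sphere.

The results of [11, 21] also extend to dependent random processes, but in a different model. There, later coordinates are sampled after the tampering and conditionally on it. This does not produce a point close to a given input.

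### 2.2 Randomized smoothing

Smoothing replaces a black-box decision by the probability of that decision under noise. Cohen et al. [9] certify a smoothed prediction by applying the Neyman–Pearson lemma to the noise and its shift. RAB [26] extends this to general noise on the training set. We borrow both the smoothed score and the principle that a likelihood ratio transfers probability bounds from noise to attack.

## 3. Threat Model and Method Overview

### 3.1 Notation

Let $(\mathcal X,\rho)$ be a complete separable metric space with a Borel probability measure $\mu$. All sets and functions are measurable. A *noise kernel* is a Markov kernel $K$ that is reversible:
$$\mu(dx)K(x,dy)=\mu(dy)K(y,dx).$$
We write $W_0,W_1,\dots$ for its random walk. The kernel has *scale* $(\sigma,D)$, where $\sigma>0$ and $D\ge0$, if for $W_0\sim\mu$
$$\mathbb E\exp\big(\rho(W_0,W_k)/\sigma\big)\le e^{D+k}\qquad\text{for all }k\ge0.\tag{1}$$
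If every step has length at most $\sigma$, then the scale is $(\sigma,0)$. The parameter $D$ accommodates Gaussian noise.

Let
$$\mathcal E(f,g)=\int (f-Kf)\,g\,d\mu=\tfrac12\iint (f(x)-f(y))(g(x)-g(y))\,\mu(dx)K(x,dy),$$
and let $\mathrm{Ent}(f)=\int f\ln f\,d\mu-(\int f\,d\mu)\ln\int f\,d\mu$.

The kernel has *spectral gap* $\gamma$ if $\gamma\,\mathrm{Var}(f)\le\mathcal E(f,f)$ for all $f\in L^2(\mu)$. It satisfies the *modified log-Sobolev inequality* $\mathrm{MLSI}(\alpha)$ if $\alpha\,\mathrm{Ent}(f)\le\mathcal E(f,\ln f)$ for all $f$ bounded away from $0$ and $\infty$. We take $\gamma,\alpha\in(0,1]$ and $p,\varepsilon,\delta\in(0,1)$.

### 3.2 Threat Model and the Goal of the Attack

The attacker receives $X\sim\mu$. It can sample from $K(x,\cdot)$, evaluate $\rho$, and query a function $u:\mathcal X\to[0,1]$. Its cost is the expected number of these oracle calls. The remaining work is a comparable number of arithmetic operations and coin tosses.

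Usually $u=\mathbf 1_A$. For evasion, $A$ is an error region or the set of inputs given a target label. For poisoning, points are training sets, and $A$ consists of those on which the learner misbehaves. Nothing is assumed about the shape of $A$.

We consider two goals. In *concentration*, the output $X'$ must lie in $A$ and be close to $X$. In *transport*, $X'$ must be close to $X$ and approximately follow the law $\nu\propto u\mu$.

### 3.3 Method Overview

Fix $T\ge1$ and put $\lambda=1/T$. Let $\zeta$ be geometric with mean $T$, so that $\mathbb P(\zeta=k)=\lambda(1+\lambda)^{-k-1}$ for $k\ge0$. Define the smoothing operator and the smoothed scores by
$$Sv(x)=\mathbb E[v(W_\zeta)\mid W_0=x],\qquad q_0=u,\qquad q_j=Sq_{j-1}.$$
We obtain an unbiased sample of $q_j(x)$ by running the walk for a sum of $j$ independent geometric times and querying $u$ once. Let $\hat q_j(x)$ be the mean of $M$ fresh samples.

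> **Algorithm 1: CLIMB.** Input: a point $x$ and parameters $T,m,J,M$.
>
> 1. For each level $j=m,m-1,\dots,1$, repeat the following *round* until the level ends. Toss a fair coin.
>    - On heads, end the level with probability $\lambda\hat q_{j-1}(x)$.
>    - On tails, draw $y\sim K(x,\cdot)$ and move to $y$ with probability $(\hat q_j(y)-\hat q_j(x))_+$.
> 2. Return the current point. If $J$ rounds in total do not suffice, return the input instead.

One level suffices for concentration, and transport uses several. The *ideal run* is the same procedure with exact scores and no limit on the number of rounds.

**Additional Challenges.** Every move increases the score, but the increase can be as small as a factor $1+1/T$. Tracking the score alone therefore gives about $T$ moves, which is no better than the random walk. We need a second quantity that grows whenever the score grows slowly. In Euclidean space, moreover, adding up the step lengths would lose a factor $\sqrt d$. The likelihood ratio argument avoids this loss.

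## 4. Unified Framework for Efficient Attacks

### 4.1 Preliminaries

Consider level $j$ of the ideal run, and write $v=q_{j-1}$ and $q=Sv$. Conditioning on whether $\zeta=0$ gives
$$Kq-q=\lambda(q-v).\tag{2}$$
Set $w(x,y)=(q(y)-q(x))_+$, and define the outflow and inflow
$$a(x)=\int w(x,y)K(x,dy),\qquad b(x)=\int w(y,x)K(x,dy).$$
Since $a-b=Kq-q$, equation (2) is a conservation law:
$$c:=a+\lambda v=b+\lambda q.\tag{3}$$

Ignore the rounds in which nothing happens. At a point with $q(x)>0$, the level ends with probability $\lambda v(x)/c(x)$. Otherwise it moves according to the sub-Markov kernel
$$Q(x,dy)=w(x,y)K(x,dy)/c(x).$$
Let $X_0,\dots,X_N$ be the points visited in this level, and put $h=\lambda q/c\in[0,1]$. We define the *gain* and the *hazard* of the level by
$$G_j=\ln\frac{q(X_N)}{q(X_0)}\ge0,\qquad H_j=\sum_{i=0}^N h(X_i).$$
By (3), $h(x)$ is the fraction of the flow through $x$ that originates at $x$.

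### 4.2 A General Condition for an Efficient Attack

**Theorem 1.** *Let $K$ be a noise kernel of scale $(\sigma,D)$, let $A\subseteq\mathcal X$, and let $q=S\mathbf 1_A$. Put*
$$R=\sigma\Big(D+6\sqrt T\,\ln\frac{8}{\varepsilon\delta}\Big).$$
*With $m=1$ and cost $\mathrm{poly}(T,1/\varepsilon,1/\delta)$, CLIMB maps $X\sim\mu$ to a point $X'$ such that*
$$\mathbb P\big(q(X)\ge\varepsilon\ \text{ and }\ [X'\notin A\text{ or }\rho(X,X')>R]\big)\le\delta.$$

*Proof (Sketch).* Let $\Lambda$ be the product of the likelihood ratios of the accepted moves against $K$. On every trajectory,
$$2N+\ln\Lambda\le G_1+2\sqrt{TG_1H_1}.$$
The gain is at most $\ln(1/\varepsilon)$. The hazard has an exponential tail because, by reversibility, the trajectory read backwards stops at each point $x$ with probability $h(x)$. A change of measure from the attack to the noise, together with (1), then bounds the distance. See Appendices A.1 and A.2. ∎

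We make three observations.

- Neither the cost nor the radius involves the size of $\mathcal X$ or the mixing time of $K$.
- Reversibility is necessary. The deterministic rotation of a cycle of length $T$ reaches a fixed half of the cycle within $T$ steps, yet a constant fraction of points are at distance $\Omega(T)$ from that half.
- The exceptional probability $\delta$ is necessary. A walk on $\mathbb N$ with constant drift toward $0$ is reversible, and it reaches $0$ in $O(T)$ steps from the exponentially rare point $T$.

**Corollary 1 (Hitting times).** *Let $K$ have scale $(\sigma,D)$, let $t\ge1$ be an integer, and let $\ell=\ln(8t/(\varepsilon\delta))$. Call $x$ vulnerable if the walk from $x$ visits $A$ within $t$ steps with probability at least $\varepsilon$. At cost $\mathrm{poly}(t,1/\varepsilon,1/\delta)$, the probability that $X$ is vulnerable and CLIMB fails to reach $A$ within distance $\sigma(D+18\max\{\sqrt{t\ell},\ell\})$ is at most $\delta$.*

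## 5. Provable Concentration and Transport

### 5.1 Computational Concentration

A functional inequality forces the smoothed score to be noticeable at almost all inputs. Theorem 1 then gives the following result.

**Theorem 2.** *Let $K$ have scale $(\sigma,D)$, let $\mu(A)\ge p$, and let $L=\ln(8/(p\delta))$. With probability at least $1-\delta$, CLIMB returns $X'\in A$ with*

1. *$\rho(X,X')\le\sigma\big(D+O(L/\sqrt\gamma)\big)$, at cost $\mathrm{poly}(1/\gamma,1/p,1/\delta)$, if $K$ has spectral gap $\gamma$;*
2. *$\rho(X,X')\le\sigma\big(D+O(\sqrt{L/\alpha}+L)\big)$, at cost $\mathrm{poly}(1/\alpha,1/p,1/\delta)$, if $K$ satisfies $\mathrm{MLSI}(\alpha)$.*

*All implied constants and polynomials are absolute.*

### 5.2 Algorithmic Transport

**Theorem 3.** *Let $K$ have scale $(\sigma,D)$ and satisfy $\mathrm{MLSI}(\alpha)$. Let $u:\mathcal X\to[0,1]$ satisfy $\int u\,d\mu\ge p$, and let $\nu=u\mu/\int u\,d\mu$. At cost $\mathrm{poly}(1/\alpha,1/p,1/\delta)$, CLIMB followed by one distance check maps $X\sim\mu$ to a point $X'$ whose law is within total variation distance $\delta$ of $\nu$, and*
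$$\sqrt{\mathbb E\,\rho(X,X')^2}\le O(\sigma)\cdot\left(\sqrt{\frac{\mathrm{KL}(\nu\|\mu)}{\alpha}}+D+\ln^2\frac{20}{p\alpha\delta}\right).$$

*Proof (Sketch).* Level $j$ of the ideal run carries the measure $q_j\mu$ exactly to $q_{j-1}\mu$. For large $m$, the function $q_m$ is nearly constant. The expected gain of a level is at most the entropy lost in the corresponding smoothing step, and the entropy decays geometrically. A weighted Cauchy–Schwarz inequality combines the levels. See Appendix A.4. ∎

**Tightness.** Classical examples show that the leading terms are optimal, for $p$ and $\delta$ below a small constant.

- On $\{0,1\}^n$, resampling a random coordinate satisfies $\mathrm{MLSI}(1/n)$. For $L$ at most a small multiple of $n$, opposite Hamming balls of measures about $p$ and $2\delta$ are $\Omega(\sqrt{nL})$ apart. This matches Theorem 2(2), and hence Theorem 1, from which it is derived. Conditioning $\mu$ on the first ball matches Theorem 3.
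- On $\mathbb Z$, the Metropolis chain for $\mu(k)\propto e^{-s|k|}$, with $s\le1$, has gap $\Omega(s^2)$. Its opposite tails of measures about $p$ and $2\delta$ are $\Omega(L/s)$ apart. This matches Theorem 2(1).

## 6. Instantiating the General Framework with Specific Distributions

Throughout this section, $L=\ln(8/(p\delta))$, the set $A$ has measure at least $p$, and $\nu$ is as in Theorem 3.

### 6.1 Dependent Discrete Data

Each chain below changes at most one coordinate, or exchanges at most one element, per step. Each is known to satisfy $\mathrm{MLSI}(c_0/n)$.

| Distribution | Noise kernel | Constant $c_0$ |
|---|---|---|
| Ising model $\propto\exp(\frac12x^\top\Theta x+\beta^\top x)$ on $\{\pm1\}^n$, with $\Theta\succeq0$ and $\lVert\Theta\rVert_{\rm op}<1$ | Glauber dynamics | $\Omega(1-\lVert\Theta\rVert_{\rm op})$ [2] |
| Hard-core model on $n$ vertices, with fixed degree bound and fixed fugacity below the uniqueness threshold | Glauber dynamics | $\Omega(1)$ [8] |
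| Strongly log-concave law on $n$-element sets, such as a uniform matroid basis or a fixed-size determinantal process | Bases-exchange walk | $1$ [10] |

**Corollary 2.** *For these distributions, with $c_0$ fixed, CLIMB reaches $A$ with probability $1-\delta$ by changing $O(\sqrt{nL})$ coordinates or elements. It transports $\mu$ to within $\delta$ of $\nu$ with root mean square distance $O\big(\sqrt{n\,\mathrm{KL}(\nu\|\mu)}+(L+\ln n)^2\big)$. The cost is $\mathrm{poly}(n,1/p,1/\delta)$.*

This is immediate from Theorems 2 and 3 with scale $(1,0)$. The additive term $L$ is absorbed because the diameter is at most $n$. In comparison, running the chain until it hits $A$ can change $\Omega(n)$ coordinates.

### 6.2 Continuous Data

We consider two settings.

- **(E)** The measure $\mu$ has a smooth positive density on Euclidean $\mathbb R^d$ and satisfies $\mathrm{Ent}(f^2)\le2C\int\|\nabla f\|^2d\mu$ for smooth $f$. The kernel adds $\mathcal N(0,\tau I)$ noise and then *denoises* by sampling from the posterior under the prior $\mu$.
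- **(M)** The measure $\mu$ is the normalized volume of a closed connected $d$-dimensional Riemannian manifold with Ricci curvature at least $1/C>0$. The metric is geodesic distance, and the kernel runs Brownian motion for time $\tau$.

The kernel in (E) is the proximal sampler [7, 18]. If the log-density has a Lipschitz gradient, then for small $\tau$ the denoising step reduces to convex minimization and rejection sampling [7].

**Corollary 3.** *In settings (E) and (M), CLIMB reaches $A$ with probability $1-\delta$ at distance $O(\sqrt{CL})$. For any $\xi\in(0,1)$, it transports $\mu$ to within $\delta$ of $\nu$ with*
$$\mathbb E\,\rho(X,X')^2=O\big(C\,(\mathrm{KL}(\nu\|\mu)+\xi)\big).$$
*Both the cost and $C/\tau$ are $\mathrm{poly}(d,1/p,1/\delta,1/\xi)$.*

The distance bounds do not depend on $d$.

### 6.3 Training Sets

Fix labels $y_1,\dots,y_n$, and draw the features $x_i$ independently from class-conditional laws that satisfy (E). Suppose that a deterministic learner produces a model with some checkable bad property with probability at least $p$.

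**Corollary 4.** *With $\mathrm{poly}(n,d,1/p,1/\delta)$ calls to the learner and to the denoisers, an attacker can force the bad property with probability $1-\delta$, keeping all labels and using feature perturbations $\Delta_i$ with*
$$\sqrt{\textstyle\sum_i\|\Delta_i\|_2^2}=O(\sqrt{CL}).$$
*Alternatively, with $\mathbb E\sum_i\|\Delta_i\|_2^2=O(C\ln(2/p))$, it can make the poisoned set $\delta$-close in law to an honest set conditioned on the bad property. A detector with false alarm rate $\beta$ then flags the poisoned set with probability at most $\beta/p+\delta$.*

The budget is measured in the norm that RAB certifies, and it is independent of $n$ and $d$. The corollary also applies to a smoothed ensemble with a fixed seed. It does not contradict any certificate, since it amplifies a failure that already has probability $p$.

## 7. Related Work

**Efficient attacks from concentration.** The closest works are [4, 11, 21]. Theorems 2 and 3 replace their product structure by a functional inequality. We know of no earlier polynomial-time algorithm with these radii for the general classes of Section 6. Garg et al. [14] construct tasks on which computational hardness does improve robustness, so efficient attackers cannot match unbounded ones on every task.

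**Noise and adversarial examples.** Ford et al. [13] use Gaussian isoperimetry to show that errors under noise imply the existence of nearby errors. Theorem 1 finds such errors, for general reversible noise. Ascending a smoothed classifier is a known practical attack [24].

**Markov chains and transport.** The existence of short paths goes back to [1, 6, 15, 25]. Following a potential flow is the idea of electric routing [17], and our score is a personalized PageRank. Transport along the heat flow is due to Otto and Villani [23], and our levels are implicit time steps of that flow. Lemma A.4 is a resolvent analogue of the reverse hypercontractivity theorem of [22]. The forward–backward argument in Appendix A.5 follows Lyons and Zheng [19]. The new ingredients are the hazard bound and the likelihood ratio bound for the trajectory (Lemmas A.2 and A.3).

## 8. Limitations

The attacker needs a sampler for the noise kernel. We make no claim about a concentrated space that comes without one. Our polynomials are large and our constants are not sharp, whereas the Gaussian transport of [4] approaches the sharp constant. Unlike the algorithms of [4, 11], CLIMB must see its whole input before acting. Finally, our radii are optimal in the worst case, and a particular input may have a closer target point that CLIMB does not find.

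## 9. Discussion and Conclusion

A smoothed score can guide an attack as well as support a certificate. Whenever concentration follows from a spectral gap or a modified log-Sobolev inequality for a samplable reversible chain, an efficient black-box attacker attains the same leading-order radius. On such data, computational hardness cannot be used to escape these concentration bounds.

## References

1. N. Alon, V. Milman. $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators. *J. Combin. Theory B*, 1985.
2. N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Entropic independence I. arXiv:2106.04105.
3. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
4. S. Beigi, O. Etesami, M. Mahmoody, A. Najafi. New algorithmic directions in optimal transport and applications for product spaces. *ISAAC*, 2025. arXiv:2509.21502.
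5. S. Bobkov, P. Tetali. Modified logarithmic Sobolev inequalities in discrete settings. *J. Theoret. Probab.*, 2006.
6. T. K. Carne. A transmutation formula for Markov chains. *Bull. Sci. Math.*, 1985.
7. Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.
8. Z. Chen, K. Liu, E. Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. *STOC*, 2021.
9. J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
10. M. Cryan, H. Guo, G. Mousa. Modified log-Sobolev inequalities for strongly log-concave distributions. *Ann. Probab.*, 2021.
11. O. Etesami, S. Mahloujifar, M. Mahmoody. Computational concentration of measure: optimal bounds, reductions, and more. *SODA*, 2020.
12. A. Fawzi, H. Fawzi, O. Fawzi. Adversarial vulnerability for any classifier. *NeurIPS*, 2018.
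13. N. Ford, J. Gilmer, N. Carlini, E. D. Cubuk. Adversarial examples are a natural consequence of test error in noise. *ICML*, 2019.
14. S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody. Adversarially robust learning could leverage computational hardness. *ALT*, 2020.
15. M. Gromov, V. Milman. A topological application of the isoperimetric inequality. *Amer. J. Math.*, 1983.
16. E. Hsu. *Stochastic Analysis on Manifolds*. AMS, 2002.
17. J. Kelner, P. Maymounkov. Electric routing and concurrent flow cutting. *Theoret. Comput. Sci.*, 2011.
18. Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
19. T. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 1988.
20. S. Mahloujifar, D. Diochnos, M. Mahmoody. The curse of concentration in robust learning. *AAAI*, 2019.
21. S. Mahloujifar, M. Mahmoody. Can adversarially robust learning leverage computational hardness? *ALT*, 2019.
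22. E. Mossel, K. Oleszkiewicz, A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.*, 2013.
23. F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
24. H. Salman et al. Provably robust deep learning via adversarially trained smoothed classifiers. *NeurIPS*, 2019.
25. N. Varopoulos. Long range estimates for Markov chains. *Bull. Sci. Math.*, 1985.
26. M. Weber, X. Xu, B. Karlaš, C. Zhang, B. Li. RAB: Provable robustness against backdoor attacks. *IEEE S&P*, 2023. arXiv:2003.08904.

## Appendix A. Proofs

### A.1 Auxiliary Lemmas

We use the notation of Section 4.1. Where $q=0$ we have $b=0$, so (3) gives $a=v=c=0$. At such points we set $Q$, $h$ and $v/c$ to zero.

**Lemma A.1 (Simulation).**

1. *An ideal level started at $x$ with $q(x)>0$ lasts at most $8T^2/q(x)^2$ rounds in expectation, and it ends at a point where $v>0$.*
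2. *CLIMB can be coupled with the ideal run so that they agree throughout the first $J$ rounds, except with probability $J/\sqrt M$. Its cost is $O(JMmT)$.*

*Proof.* (1) Consider the current score plus the indicator that the level has ended. This quantity is nondecreasing and lies in $[0,2]$. Since $\lambda v\le1$, its expected increase in a round is
$$\tfrac12\Big(\int w^2\,dK+\lambda v\Big)\ge\tfrac12\big(a^2+(\lambda v)^2\big)\ge\frac{c^2}4\ge\frac{\lambda^2q(x)^2}{4}.$$
Summing over rounds gives the bound. A level ends with probability zero where $v=0$.

(2) Use the same coins, proposals and uniform acceptance thresholds in both runs. Each estimate has mean absolute error at most $1/(2\sqrt M)$, and a round uses at most two estimates. So the runs first disagree in any given round with probability at most $1/\sqrt M$. Each sample costs at most $mT+1$ calls in expectation. ∎

In particular, the ideal run terminates almost surely whenever $q_m(X)>0$.

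**Lemma A.2 (Hazard).** *For one ideal level with hazard $H$, every $s\in[0,1)$ and every $\phi\ge0$,*
$$\int q(x)\,\mathbb E_x\big[e^{sH}\phi(X_N)\big]\,\mu(dx)\le\frac1{1-s}\int\phi\,v\,d\mu.$$
*Moreover, the level carries the measure $q\mu$ exactly to $v\mu$.*

*Proof.* By reversibility,
$$\big((c\mu)Q\big)(dy)=\mu(dy)\int w(x,y)K(y,dx)=b(y)\mu(dy).\tag{4}$$
Put $z=1/(1-sh)\ge e^{sh}$. Define measures $\pi_0=z\lambda q\mu$ and $\pi_{k+1}=z\cdot(\pi_kQ)$. Thus $\pi_k$ is the distribution of $X_k$ on the event $\{N\ge k\}$, for initial measure $\lambda q\mu$, weighted by $\prod_{i\le k}z(X_i)$.

We claim that $\sum_{i<k}\pi_i\le c\mu/(1-s)$ for all $k$. This is trivial for $k=0$. If it holds for $k$, then (4) and the identities $\lambda q=hc$ and $b=(1-h)c$ give
$$\sum_{i<k+1}\pi_i\le z\Big(\lambda q+\frac b{1-s}\Big)\mu=zc\,\frac{1-sh}{1-s}\,\mu=\frac{c\mu}{1-s}.$$
The level ends at $x$ with probability $\lambda v(x)/c(x)$. Hence
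$$\int\lambda q\,\mathbb E_x[e^{sH}\phi(X_N)]\,d\mu\le\sum_k\int\phi\,\frac{\lambda v}c\,d\pi_k\le\frac\lambda{1-s}\int\phi v\,d\mu.$$

With $s=0$, this shows that the final measure is at most $v\mu$. By Lemma A.1 its mass is $\int q\,d\mu=\int v\,d\mu$, so it equals $v\mu$. ∎

**Lemma A.3 (Likelihood ratio).** *For the ideal run from $X\sim\mu$ with output $X'$, let*
$$B=\sum_{j=1}^m\Big(G_j+2\sqrt{TG_jH_j}\Big).$$
*Then*
$$\mathbb E\big[\exp\big(\rho(X,X')/\sigma-B\big);\ q_m(X)>0\big]\le e^{D+m}.$$

*Proof.* Consider a move $x\to y$, and put $g=\ln(q(y)/q(x))>0$. The density of $Q(x,\cdot)$ with respect to $K(x,\cdot)$ at $y$ is
$$\frac{w(x,y)}{c(x)}=(e^g-1)\,T\,h(x)\le e^g\cdot Tg\,h(x).$$
Since $\ln t\le2\sqrt t-2$ for $t>0$, we obtain
$$2+\ln\frac{w(x,y)}{c(x)}\le g+2\sqrt{Tg\,h(x)}.$$
Let $N_{\rm tot}$ be the total number of moves, and let $\Lambda$ be the product of their densities. We sum over the moves and apply Cauchy–Schwarz within each level:
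$$2N_{\rm tot}+\ln\Lambda\le B.\tag{5}$$

Fix the numbers of moves $k_1,\dots,k_m$ in the levels, with sum $k$. On this event, the law of the trajectory has a density with respect to the law of the stationary walk $(W_0,\dots,W_k)$. That density is $\Lambda$ times the $m$ probabilities of ending a level, so it is at most $\Lambda$. By (5) and (1), the event contributes at most
$$\mathbb E\big[e^{\rho(X,X')/\sigma-2k}\Lambda^{-1};\ k_1,\dots,k_m\big]\le e^{-2k}\,\mathbb E\,e^{\rho(W_0,W_k)/\sigma}\le e^{D-k}.$$
Summing over all $k_1,\dots,k_m\ge0$ gives $e^D(1-e^{-1})^{-m}\le e^{D+m}$. ∎

### A.2 Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let
$$\ell=\ln\frac8{\varepsilon\delta},\qquad J=\Big\lceil\frac{32T^2}{\varepsilon^2\delta}\Big\rceil,\qquad M=\Big\lceil\frac{16J^2}{\delta^2}\Big\rceil.$$
Each of the following events, intersected with $\{q(X)\ge\varepsilon\}$, has probability at most $\delta/4$.

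1. The ideal run has $H_1>2\ell$. Indeed, $\mu\le q\mu/\varepsilon$ on $\{q\ge\varepsilon\}$, so Lemma A.2 with $s=1/2$ and $\phi=1$ bounds the probability by $2e^{-\ell}/\varepsilon=\delta/4$.
2. The ideal run has $\rho(X,X')/\sigma>B+D+1+\ln(4/\delta)$. This follows from Lemma A.3 and Markov's inequality.
3. The ideal run needs more than $J$ rounds. This follows from Lemma A.1(1).
4. CLIMB and the ideal run disagree within $J$ rounds. This follows from Lemma A.1(2).

Suppose that $q(X)\ge\varepsilon$ and none of these events occurs. Then CLIMB returns the ideal output, which lies in $A$. Also $G_1\le\ell$, so $B\le\ell+2\sqrt{2T}\,\ell$. Therefore
$$\rho(X,X')/\sigma\le D+3\ell+2\sqrt{2T}\,\ell\le D+6\sqrt T\,\ell.\qquad∎$$

*Proof of Corollary 1.* With $\ell$ as in the corollary, take $T=\max\{1,t/\ell\}$. Then $1/t\le\lambda\le1$ and $\lambda t\le\ell$. At a vulnerable point,
$$q(x)\ge\lambda(1+\lambda)^{-t-1}\sum_{k\le t}\mathbb P_x(W_k\in A)\ge\varepsilon':=(\varepsilon/t)\,e^{-\ell-1}.$$
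Since $\ln(8/(\varepsilon'\delta))=2\ell+1\le3\ell$, Theorem 1 with threshold $\varepsilon'$ gives the claim. ∎

### A.3 Proof of Theorem 2

**Lemma A.4.** *If $K$ satisfies $\mathrm{MLSI}(\alpha)$ and $\mu(A)\ge p$, then $q=S\mathbf 1_A$ satisfies $\int q^{-1}d\mu\le p^{-2}\,4^{\lambda/\alpha}$.*

*Proof.* Let $\varphi=q+\theta$ with $\theta>0$. By (2), $K\varphi-\varphi\le\lambda\varphi$.

Fix $s>-1$ and reals $0<t_1<t_2$. The functions $t^{-s-1}$ and $t^{-1}$ are both decreasing, so Chebyshev's integral inequality gives
$$\begin{aligned}(t_1^{-s}-t_2^{-s})(\ln t_1^{-s}-\ln t_2^{-s})&=s^2\int_{t_1}^{t_2}t^{-s-1}dt\int_{t_1}^{t_2}t^{-1}dt\\&\le\frac{s^2}{s+1}(t_2-t_1)(t_1^{-s-1}-t_2^{-s-1}).\end{aligned}$$
For $F=\varphi^{-s}$ it follows that
$$\alpha\,\mathrm{Ent}(F)\le\mathcal E(F,\ln F)\le\frac{s^2}{s+1}\int\varphi^{-s-1}(K\varphi-\varphi)\,d\mu\le\frac{\lambda s^2}{s+1}\int F\,d\mu.$$

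The function $\psi(s)=s^{-1}\ln\int\varphi^{-s}d\mu$ extends smoothly through $s=0$, and
$$\psi'(s)=\frac{\mathrm{Ent}(F)}{s^2\int F\,d\mu}\le\frac{\lambda}{\alpha(s+1)}.$$
Thus $\psi(1)\le\psi(-1/2)+(\lambda/\alpha)\ln4$. Since $q\le1$, we have $\int\sqrt\varphi\,d\mu\ge\int q\,d\mu\ge p$, so $\psi(-1/2)\le2\ln(1/p)$. Let $\theta\downarrow0$ and use monotone convergence. ∎

*Proof of Theorem 2.* In each case we choose $T$ and $\varepsilon=e^{-O(L)}$ such that $\mu(q<\varepsilon)\le\delta/2$. Theorem 1 with failure probability $\delta/2$ then gives the stated radius and cost.

(1) Take $T=1/\gamma$ and $\varepsilon=p\sqrt{p\delta/2}/4$. With $P_t=e^{t(K-I)}$, we have
$$q=\int_0^\infty\gamma e^{-\gamma t}P_t\mathbf 1_A\,dt.$$
Suppose that $U=\{q<\varepsilon\}$ has measure greater than $\delta/2$. The spectral gap gives
$$\int_UP_t\mathbf 1_A\,d\mu\ge\mu(A)\mu(U)-e^{-\gamma t}\sqrt{\mu(A)\mu(U)}.$$
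The right side is at least $p\mu(U)/2$ once $e^{-\gamma t}\le\sqrt{p\delta/2}/2$, and the left side is always nonnegative. Integrating in $t$ gives $\int_Uq\,d\mu\ge\varepsilon\mu(U)$, a contradiction.

(2) Take $T=\max\{1,1/(\alpha L)\}$, so that $\lambda/\alpha\le L$. Take $\varepsilon=\delta p^24^{-L}/2$. Lemma A.4 and Markov's inequality give $\mu(q<\varepsilon)\le\delta/2$. Finally, $L\sqrt T=\max\{L,\sqrt{L/\alpha}\}$. ∎

### A.4 Proof of Theorem 3

In this proof, set
$$\eta=\frac{\alpha\delta}{20},\quad L=\ln\frac1{p\eta},\quad T=\max\Big\{1,\frac1{\alpha L}\Big\},\quad m=\lceil6L^2\rceil,\quad\varepsilon=\frac{p\eta}m,$$
and take $J=\lceil8mT^2/(\varepsilon^2\eta)\rceil$ and $M=\lceil J^2/\eta^2\rceil$. The cost is polynomial by Lemma A.1.

Let $f_j=q_j/\int u\,d\mu$ and $E_j=\mathrm{Ent}(f_j)$. Each $f_j$ is a probability density, and $E_0=\mathrm{KL}(\nu\|\mu)\le\ln(1/p)\le L$.

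Call the ideal run started from $f_m\mu$ the *reference run*. By Lemma A.2, its level $j$ starts with law $f_j\mu$ and ends with law $f_{j-1}\mu$. In particular, its output has law $\nu$.

**Step 1: the gains.** By (2), $f_{j-1}\le(1+T)f_j$, so the integrals below are finite. In the reference run,
$$\mathbb EG_j=\int(f_{j-1}-f_j)\ln f_j\,d\mu\le E_{j-1}-E_j,\tag{6}$$
because $\mathrm{KL}(f_{j-1}\mu\|f_j\mu)\ge0$. On the other hand, (2) and the MLSI give, for $\theta>0$,
$$\int(f_{j-1}-f_j)\ln(f_j+\theta)\,d\mu=T\,\mathcal E\big(f_j+\theta,\ln(f_j+\theta)\big)\ge T\alpha\,\mathrm{Ent}(f_j+\theta).$$
Letting $\theta\downarrow0$ by dominated convergence yields $\mathbb EG_j\ge E_j/L$.

Put $r=\sqrt{1+1/L}$. Combining the last bound with (6) gives $E_j\le r^{-2j}E_0$. In particular,
$$E_m\le Le^{-3L}\le\eta^2.$$
Summation by parts in (6) gives
$$\sum_{j=1}^mr^j\,\mathbb EG_j\le rE_0+(r-1)\sum_{j=1}^{m-1}r^jE_j\le(r+1)E_0\le3E_0.\tag{7}$$

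**Step 2: the hazards.** Apply Lemma A.2 to the levels in succession, using the Markov property and $s=r^{-j}/2$ at level $j$. Since $\sum_{j\ge1}r^{-j}=1/(r-1)\le3L$, the reference run satisfies
$$\mathbb E\exp\Big(\tfrac12\sum_jr^{-j}H_j\Big)\le\prod_j\big(1-r^{-j}/2\big)^{-1}\le e^{3L}.\tag{8}$$

**Step 3: a good event.** Couple the reference run, the ideal run from $\mu$, and CLIMB. Let $\mathcal G$ be the event that all of the following conditions hold.

1. The two ideal runs coincide. By Pinsker's inequality and $E_m\le\eta^2$, they can be coupled so that this fails with probability at most $\eta$.
2. In the reference run, $\sum_jr^{-j}H_j\le8L$. By (8), this fails with probability at most $e^{-L}\le\eta$.
3. Every level $j$ of the reference run starts at a point with $q_j\ge\varepsilon$. This fails with probability at most $\sum_j\int_{\{q_j<\varepsilon\}}f_j\,d\mu\le m\varepsilon/p=\eta$.
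4. The ideal run from $\mu$ has $\rho(X,X')/\sigma\le B+D+m+L$.
5. That run uses at most $J$ rounds.
6. CLIMB agrees with it.

By Lemmas A.3 and A.1, each of conditions 4–6 fails while its predecessors hold with probability at most $\eta$. Hence $\mathbb P(\mathcal G^c)\le6\eta$.

**Step 4: the distance on $\mathcal G$.** On $\mathcal G$ we have $\sum_jG_j\le m\ln(1/\varepsilon)=O(L^3)$. By (6), $\mathbb E\sum_jG_j\le L$. Therefore
$$\mathbb E\Big[\Big(\sum_jG_j\Big)^2;\mathcal G\Big]=O(L^4).$$
Cauchy–Schwarz gives $(\sum_j\sqrt{G_jH_j})^2\le(\sum_jr^jG_j)(\sum_jr^{-j}H_j)$. With condition 2 and (7), this yields
$$\mathbb E\Big[T\Big(\sum_j\sqrt{G_jH_j}\Big)^2;\mathcal G\Big]\le24\,TLE_0\le24\Big(\frac{E_0}\alpha+L^2\Big).$$
By condition 4, there is an absolute constant $C_0$ such that
$$\mathbb E[\rho(X,X')^2;\mathcal G]\le R(E_0)^2,\qquad R(t):=C_0\,\sigma\big(\sqrt{t/\alpha}+D+L^2\big).$$

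**Step 5: the distance check.** If the output is farther than $2R(L)/\sqrt\delta$ from $X$, return $X$ instead. By Markov's inequality, this happens on $\mathcal G$ with probability at most $\delta/4$. The final output thus equals the reference output, whose law is $\nu$, except with probability $6\eta+\delta/4\le\delta$.

After the check, the event $\mathcal G^c$ contributes at most
$$\frac{24\eta R(L)^2}{\delta}=\frac65\,\alpha R(L)^2=O\big(\sigma^2(D+L^2)^2\big)$$
to the second moment. Together with Step 4, this proves the theorem. ∎

### A.5 Proof of Corollaries 3 and 4

*Proof of Corollary 3.* Let $\tau\le C$. We show that in both settings the kernel satisfies $\mathrm{MLSI}(\tau/(2C))$ and has scale $(2\sqrt\tau,d)$. Both kernels are reversible.

*The MLSI.* We use two published contraction bounds for probability densities $f$:

- In (E), $\mathrm{Ent}(Kf)\le(1+\tau/C)^{-2}\,\mathrm{Ent}(f)$ [7].
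- In (M), $\mathrm{Ent}(Kf)\le e^{-\tau/C}\,\mathrm{Ent}(f)$, by the Bakry–Émery theorem [3].

Both factors are at most $1-\tau/(2C)$. Since $\int Kf\ln f\,d\mu\le\mathrm{Ent}(Kf)$, we get
$$\mathcal E(f,\ln f)\ge\mathrm{Ent}(f)-\mathrm{Ent}(Kf)\ge\frac{\tau}{2C}\,\mathrm{Ent}(f).$$

*The scale.* For $Z\sim\mathcal N(0,I_d)$,
$$\mathbb Ee^{\sqrt k\|Z\|}\le e^k\,\mathbb Ee^{\|Z\|^2/4}=e^k2^{d/2}\le e^{k+d}.\tag{9}$$

In (E), let $Y_i$ be the noisy point between $W_{i-1}$ and $W_i$. The vectors $Y_i-W_{i-1}$ are i.i.d. $\mathcal N(0,\tau I)$. The stationary sequence $(W_0,Y_1,W_1,\dots,Y_k,W_k)$ has the same law as its reversal, so the vectors $Y_i-W_i$ are also i.i.d. $\mathcal N(0,\tau I)$. Hence
$$W_k-W_0=\sqrt{k\tau}\,(Z-Z'),$$
where $Z$ and $Z'$ are standard Gaussian vectors, possibly dependent. Convexity of the exponential and (9) give (1) with $\sigma=2\sqrt\tau$ and $D=d$.

In (M), the Ricci curvature is nonnegative. By the radial comparison theorem [16, §3.5], $\rho(W_0,W_k)$ is stochastically dominated by $\sqrt{k\tau}\,\|Z\|$, and (9) applies again.

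*Conclusion.* Theorem 2 gives distance $O(\sqrt{CL}+\sqrt\tau\,(d+L))$. This is $O(\sqrt{CL})$ when $\tau\le C/(d+L)^2$. Theorem 3 gives root mean square distance
$$O\Big(\sqrt{C\,\mathrm{KL}(\nu\|\mu)}+\sqrt\tau\,\Big(d+\ln^2\frac{40C}{p\tau\delta}\Big)\Big).$$
The second term is at most $\sqrt{C\xi}$ when $C/\tau$ is a sufficiently large polynomial in $d$, $1/p$, $1/\delta$ and $1/\xi$. ∎

*Proof of Corollary 4.* The log-Sobolev inequality tensorizes [3], so the joint law of the features satisfies (E) on $\mathbb R^{nd}$ with the same constant $C$. Its denoiser acts independently on each example.

Let $A$ be the set of training sets that produce the bad property. Apply Corollary 3 with $u=\mathbf 1_A$ and $\xi=1/2$, noting that $\mathrm{KL}(\mu(\cdot\mid A)\|\mu)\le\ln(1/p)$. The detection bound follows from $\mu(\cdot\mid A)\le\mu/p$. ∎
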